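# Sharp Instance-Wise Lower Bounds for Probabilistic Verification by Input Splitting along Random Axes

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-splitting verifiers, such as the PV algorithm of Boetius, Leue and Sutter, bound the probability that a neural network satisfies a property by certifying hyperrectangles. We determine how well any such verifier can do when the input is an $n$-dimensional Gaussian and the splitting axes are uniformly random. Take any network and property whose probability lies in $[0.01,0.99]$. For large $n$, with high probability over the axes, bounding this probability to within $\varepsilon$ takes at least $(c\sqrt n/\varepsilon)^n$ hyperrectangles. This holds for $4e^{-n^\alpha}\le\varepsilon\le 1/2$, where $c,\alpha>0$ are absolute constants. PV attains the bound on linear classifiers, up to the value of $c$. In this setting, therefore, neither better heuristics nor a network designed for verification can beat that precision by more than a constant factor. We also prove an $n^{(1/2-o(1))n}$ lower bound for randomly rotated networks under uniform inputs, and an $\Omega(\varepsilon^{-(n-1)})$ lower bound for disjoint hyperrectangles under Gaussian inputs in each fixed dimension.

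## 1. Introduction

Probabilistic verification establishes statements such as

$$\mathbb P_x[\mathsf{net}(x)\text{ is safe}]\ge 0.9 \tag{1}$$

with certainty. The PV algorithm (Boetius et al., 2025) splits the input space into hyperrectangles, proves that some of them are entirely safe or entirely unsafe, and adds up their probabilities. Boetius et al. prove that, for suitable heuristics and non-degenerate problems, the resulting bounds converge. They do not give a rate.

There are three natural ways to speed up this convergence: choose better splits, use tighter bound propagation, or train a network that is easier to verify. A hard example would leave the third option open. In this paper, we limit all three at once, with a lower bound that holds for each network individually.

Such a bound needs an assumption, since the classifier $x_1\ge0$ is settled by one split. Our assumption comes from the way Boetius et al. handle a Gaussian input with covariance $AA^{\mathsf T}$: they prepend $A$ to the network and split a standard Gaussian. For any orthogonal $U$, the factor $AU$ describes the same verification problem with different splitting axes. We show that for almost all $U$, the problem is essentially at least as hard as verifying a linear classifier. Our contributions are

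- a lower bound for every network, under Gaussian inputs and random axes in large dimension, that covers all but extremely rare or extremely likely properties (Theorem 4.1),
- a proof that PV matches this bound on linear classifiers (Proposition 4.2),
- extensions to other input distributions and to arbitrarily high precision (Theorems 4.4 and 4.5), and
- a geometric result: a random cube of low relative dimension almost always meets a given set of exponentially small measure (Theorem 4.6).

## 2. Related Work

Besides PV, verifiers that sum the probabilities of hyperrectangles include FairSquare (Albarghouthi et al., 2017) and the method of Li et al. (2026), which uses regression trees to find large hyperrectangles under Gaussian inputs. Li et al. remark that their method still suffers from the curse of dimensionality in the worst case. Verifiers that use polytopes (Tran et al., 2023; Zhang et al., 2024) are outside our model.

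Table 1 lists limitations known for verification and for axis-parallel partitions. We are not aware of an earlier superexponential lower bound on the number of hyperrectangles that applies to an arbitrary given classifier.

*Table 1. Comparison of related lower bounds.*

| Result | Instances | Conclusion |
|---|---|---|
| Marzari et al. (2023) | worst case | counting violations is #P-hard |
| Soltanalian (2026) | perturbed worst case | exact verification is conditionally hard |
| Mirman et al. (2021) | all networks for certain tasks | interval arithmetic is imprecise |
| Tan et al. (2021) | additive regression models | decision trees generalise slowly |
| This paper | each non-degenerate instance, random axes | $(c\sqrt n/\varepsilon)^n$ hyperrectangles |

The closest mathematical result is Theorem 1.9 of Keller et al. (2012). It shows that a random rotation gives a regular convex set of constant Gaussian measure an expected total geometric influence of $\Omega(\sqrt n)$. This is the same factor $\sqrt n$ as in our bound, for enlargement by an infinitesimal full-dimensional cube. We need arbitrary sets, and boxes whose size and shape are chosen after the rotation is known.

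Several of our ideas have precedents. Fawzi et al. (2018) use Gaussian isoperimetry to show that many inputs are near the decision boundary of any classifier. Klartag and Regev (2011) show that random subspaces sample large subsets of the sphere well, by removing one dimension at a time. Our induction also removes one dimension at a time, and tracks a density increment in the manner of Frankl and Rödl (1987). The proof of Theorem 4.5 averages a spectral quantity over rotations, a technique from discrepancy theory (Beck and Chen, 1987).

## 3. Preliminaries and Problem Statement

**Notation.** We write $\gamma$ for the standard Gaussian measure on a Euclidean space and $\omega$ for the uniform probability measure on its unit sphere. The standard normal distribution function and density are $\Phi$ and $\varphi$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A *random $k$-frame* consists of the first $k$ columns of a Haar-distributed orthogonal matrix. For orthonormal vectors, let

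$$Q_t(v_1,\dots,v_k)=\Big\{\sum_i s_iv_i : |s_i|\le t\Big\}.$$

The event that such a cube meets a Borel set is analytic, and so measurable once we complete all measures.

### 3.1. Hyperrectangle Certificates

Write the Gaussian network input as $Ax+b$ with $x\sim\gamma$. The *satisfaction set* $S\subseteq\mathbb R^n$ consists of those $x$ for which the property holds. We only assume that $S$ is Borel, and we write $p=\gamma(S)$.

**Definition 3.1 (Best Certifiable Bounds).** Let $U$ be orthogonal with columns $v_1,\dots,v_n$. A *$U$-box* is a set obtained by restricting each $\langle x,v_i\rangle$ to an interval, which may be unbounded. Let $\ell_N$ be the supremum of $\gamma(B_1\cup\dots\cup B_N)$ over $U$-boxes $B_i\subseteq S$. Let $1-u_N$ be the same supremum over $U$-boxes disjoint from $S$.

PV computes its probability bounds with the procedure ProbBounds. Suppose it is run with the factor $AU$ and has processed $N$ branches. Then its lower bound is at most $\ell_N$ and its upper bound is at least $u_N$. This holds for any selection rule, any splitting rule and any sound bounding procedure, including an exact one. Definition 3.1 even permits overlapping boxes.

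### 3.2. Tools

We use the following published results. For $f\in L^2(\gamma)$, let $f_j$ be its Hermite component of degree $j$.

**(F1)** (Sudakov and Tsirelson, 1974; Borell, 1975.) The closed $r$-neighbourhood of a closed set $D$ has Gaussian measure at least $\Phi(\Phi^{-1}(\gamma(D))+r)$.

**(F2)** (Borell, 1985.) Let $X,Y$ be standard Gaussian vectors with correlation $\rho\in[0,1]$, and let $f=1_A$ with $\gamma(A)=\Phi(z)$. Then

$$\sum_j(1-\rho^j)\|f_j\|^2=\mathbb P[X\in A,\,Y\notin A]\ge\frac1{2\pi}\int_0^{\arccos\rho}e^{-z^2/(1+\cos s)}\,ds,$$

with equality for half-spaces.

**(F3)** (Barthe et al., 2011, Proposition 11 in the arXiv version.) If $k<d$, all vectors of a random $k$-frame in $\mathbb R^d$ lie in a given set $T$ with probability at most $\omega(T)^{k/2}$.

**(F4)** (Kindler et al., 2018.) If $f=1_S$ and $k\ge1$, then $\sum_{j>k}\|f_j\|^2\ge c\,p(1-p)/\sqrt k$.

**(F5)** (Prokhorov, 1952.) For i.i.d. variables with a density and finite variance, the central limit theorem holds in total variation.

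We also use three elementary estimates. Here $d\ge2$, $w$ is a unit vector in $\mathbb R^d$, and $a\le1/2$:

$$\gamma\{|x|>\sqrt d+t\}\le e^{-t^2/2},\qquad \omega\{|\langle v,w\rangle|\le t\}\le t\sqrt d,\qquad \varphi(\Phi^{-1}(a))\ge ca\sqrt{\log(1/a)}. \tag{2}$$

## 4. Theoretical Analysis

This section states our results. The proofs are in Appendix A. Unless stated otherwise, $U$ is Haar-distributed.

**Theorem 4.1 (Lower Bound for Every Network).** There are absolute constants $c,\alpha,n_0>0$ with the following property. Let $n\ge n_0$ and $\theta=e^{-n^\alpha}$. Let $S\subseteq\mathbb R^n$ be a Borel set of measure $p\in[\theta,1-\theta]$, and let $z=\Phi^{-1}(p)$. With probability at least $1-e^{-\sqrt n}$ over $U$, for all $N\ge1$,

$$\ell_N\le\Phi\big(z-c\sqrt n\,N^{-1/n}\big)+\theta,\qquad u_N\ge\Phi\big(z+c\sqrt n\,N^{-1/n}\big)-\theta .$$

In particular, with $2^{O(n)}$ branches the bounds stay within $o(1)$ of the trivial interval $[0,1]$. An unmodified PV achieves the same curve on linear classifiers.

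**Proposition 4.2 (Tightness).** Let $S$ be a half-space of measure $\Phi(z)$, given by an affine network and an affine satisfaction function, and let $U$ be arbitrary. Run ProbBounds with SelectProb, LongestEdge, CROWN and batch size one. After $N\ge1000^n$ iterations, its bounds satisfy

$$\ell\ge\Phi\big(z-2000\sqrt n\,N^{-1/n}\big)-e^{-n/2},\qquad u\le\Phi\big(z+2000\sqrt n\,N^{-1/n}\big)+e^{-n/2}.$$

**Corollary 4.3 (Cost of Verification).** For large $n$, each of the following holds with probability at least $1-e^{-\sqrt n}$.

1. Let $p\in[0.01,0.99]$. For all $\varepsilon\in[4\theta,1/2]$, achieving $u_N-\ell_N\le\varepsilon$ requires $N\ge(c\sqrt n/\varepsilon)^n$. On a linear classifier, ProbBounds needs at most $(C\sqrt n/\varepsilon)^n$ branches.
2. Let a classifier receive $n$ Gaussian features and an independent binary protected attribute, and let both groups have acceptance rates in $[0.01,0.99]$. Then PV needs at least $(c\sqrt n)^n$ branches to prove or disprove demographic parity with threshold $0.8$.

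The randomness can also come from the network. Suppose the input is a standard Gaussian and the property depends only on the network output. Suppose also that the first weight matrix $W$ has i.i.d. centred Gaussian entries, independent of the other parameters. Then $WU$ has the same law as $W$, so Theorem 4.1 applies to the standard axes.

Our next result includes the uniform distribution on a cube.

**Theorem 4.4 (Other Input Distributions).** Fix $\delta\in(0,1/2)$ and a distribution $\mu$ on $\mathbb R$ with bounded density and finite fourth moment. Let $x\sim\mu^{\otimes n}$ be independent of $U$, and let $S_n\subseteq\mathbb R^n$ be Borel sets with $\mathbb P_{x,U}[Ux\in S_n]\le1-\delta$. Consider unions of at most $n^{(1/2-\delta)n}$ hyperrectangles contained in $\{x:Ux\in S_n\}$. The supremum of their $\mu^{\otimes n}$-measures tends to zero in probability as $n\to\infty$.

Returning to Gaussian inputs, Theorem 4.1 does not cover precisions below $\theta$. The following bound does, in every dimension, at the cost of a factor $n^{O(n)}$. It requires disjoint boxes, but it does not require soundness.

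**Theorem 4.5 (Arbitrary Precision).** Let $n\ge2$, let $S$ be Borel with $0<\varepsilon<p<1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every union $G$ of $N$ $U$-boxes with disjoint interiors and $\gamma(S\triangle G)\le\varepsilon$ satisfies

$$N\ge\big(c\,\delta\,p(1-p)\,n^{-3/2}\big)^n\,\varepsilon^{-(n-1)}.$$

If $S$ is a half-space, then $\lceil n/\varepsilon\rceil^{n-1}$ such boxes inside $S$ suffice for every $U$.

**Proof Idea.** By isoperimetry, many inputs are within distance $r$ of the decision boundary. We want to show that one box covers only $(Cr/\sqrt n)^n$ of their measure. The difficulty is that a box may be very thin along most axes and long along the other $k$. The verifier can choose these $k$ axes separately at every point, in $\binom nk$ ways. We therefore need a $k$-dimensional cube to hit the complement of $S$ with failure probability well below $1/\binom nk$. The next theorem provides this.

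**Theorem 4.6 (Random Cubes Hit Small Sets).** There is an absolute constant $\tau_0\in(0,2^{-160}]$ with the following property. Let $1/n\le\tau\le\tau_0$ and $16\tau n\le k\le n/2$. If $A\subseteq\mathbb R^n$ is Borel with $\gamma(A)>\exp(-\tau^{32}n)$, then a random $k$-frame satisfies

$$\mathbb P\big[Q_{\tau^{-4}}(v_1,\dots,v_k)\cap A=\emptyset\big]\le\tau^{k/32}.$$

Applying it for $k\approx n/4,n/16,\dots$ shows that a typical point near the boundary is close, in most coordinates, to a corner of every certified box that contains it.

## 5. Conclusion

Under Gaussian inputs and random axes, the convergence of PV on a linear classifier is the best that hyperrectangles can achieve on any non-degenerate instance, up to a constant factor in the precision and the additive term $\theta$. Larger gains require axes adapted to the network or a different kind of certificate. Our constants are very poor, so the results describe scaling and do not predict runtimes on current low-dimensional benchmarks. The sharp dependence on $n$ for precisions below $\theta$ remains open.

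## Impact Statement

This work is theoretical. It shows that an input-splitting verifier can time out on a network that satisfies its specification by a wide margin. Auditors should not treat such a timeout as evidence of a defect.

## A. Extended Theoretical Analysis

### A.1. Growth along One Random Direction

For a unit vector $v$, let $\mathrm{Inf}_v(f)$ be the expected conditional variance of $f$ given the projection of $x\sim\gamma$ onto $v^\perp$. We first show that the influence cannot be small on a large set of directions.

**Lemma A.1.** Let $f\in L^2(\mathbb R^d,\gamma)$ with $d\ge2$. For every measurable set $T$ of unit vectors,

$$\int_T\mathrm{Inf}_v(f)\,d\omega(v)\ge\frac{\omega(T)^6}{45}\sum_j\min(1,j/d)\,\|f_j\|^2 .$$

*Proof.* The influence is the squared norm of the part of $f$ that has positive Hermite degree in $\langle x,v\rangle$. It is therefore additive over the $f_j$, and we may assume that $f=f_j$, $j\ge1$ and $\|f\|=1$. Put $\lambda=j/d$.

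Draw $v\sim\omega$. Then draw an integer $K$, where $\mathbb P[K=i\mid v]$ is the squared norm of the part of $f$ of degree $i$ in $\langle x,v\rangle$. We have

$$\mathbb P[K\ge1\mid v]=\mathrm{Inf}_v(f),\qquad \mathbb E[K\mid v]=\|\partial_vf\|^2,\qquad \mathbb E[K(K-1)\mid v]=\|\partial_v^2f\|^2 .$$

*First moment.* The map $v\mapsto\|\partial_vf\|^2$ is a positive semidefinite quadratic form with trace $j$. By (2), every unit vector $w$ satisfies $\int_T\langle v,w\rangle^2d\omega\ge\int_0^{\omega(T)}s^2/d\;ds$. Diagonalising the form gives

$$\mathbb E[K\,1_T]\ge\omega(T)^3\lambda/3 .$$

*Second moment.* The fourth moments of $\omega$ give

$$\mathbb E[K(K-1)]=\frac{2\|\nabla^2f\|^2+\|\Delta f\|^2}{d(d+2)},\qquad\text{where }\|\nabla^2f\|^2=j(j-1).$$

In the orthonormal Hermite basis, the coefficient of $\Delta f$ at a multi-index $\beta$ with $|\beta|=j-2$ is $\sum_i\sqrt{(\beta_i+1)(\beta_i+2)}\,\hat f(\beta+2e_i)$. By Cauchy–Schwarz, its square is at most $(j-2+d)\sum_i(\beta_i+2)\hat f(\beta+2e_i)^2$. Summing over $\beta$ gives $\|\Delta f\|^2\le j(j+d)$. Hence $\mathbb E K^2\le2\lambda+3\lambda^2$.

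Applying Cauchy–Schwarz once more,

$$\mathbb P[v\in T,\,K\ge1]\ge\frac{\mathbb E[K1_T]^2}{\mathbb EK^2}\ge\frac{\omega(T)^6\lambda}{9(2+3\lambda)}\ge\frac{\omega(T)^6}{45}\min(1,\lambda).\qquad\square$$

For a compact set $A$, define the compact set

$$A_{v,L}=\{y\in v^\perp: y+sv\in A\text{ for some }|s|\le L\}.$$

We measure it with the Gaussian measure on $v^\perp$.

**Lemma A.2.** There is an absolute constant $\tau_0\in(0,2^{-160}]$ with the following property. Let $1/n\le\tau\le\tau_0$, $n/2\le d\le n$, $\tau\le m\le n/2$ and $L\ge\tau^{-3}(n/m)^{1/8}$. Let $A\subseteq\mathbb R^d$ be compact with $\gamma(A)\ge e^{-m}$. Then all $v$ outside a set of $\omega$-measure at most $\tau$ satisfy

$$\gamma(A_{v,L})\ge\exp\big(-m+\tau^7\sqrt{m/n}\big).$$

*Proof.* By intersecting $A$ with a half-space, we may assume that $\gamma(A)=a:=e^{-m}$. Put $f=1_A$, $z=\Phi^{-1}(a)$ and $g=\tau^7a\sqrt{m/n}$.

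*Most influences are large.* Since $1-a\ge\tau/2$, we have $\min(a,1-a)\ge e^{-d}$, and so $z^2\le2d$. Treating $a\le1/2$ and $a>1/2$ separately, (2) gives $\varphi(z)\ge c\tau a\sqrt m$.

Apply (F2) with $\rho=e^{-1/d}$. We have $\arccos\rho\ge d^{-1/2}$, and $1/(1+\cos s)\le1/2+1/d$ for $s\le d^{-1/2}$. Therefore

$$\sum_j\min(1,j/d)\|f_j\|^2\ge\sum_j(1-\rho^j)\|f_j\|^2\ge\frac{c\,\varphi(z)}{\sqrt d}\ge c\,\tau^{-6}g .$$

Let $T=\{v:\mathrm{Inf}_v(f)<4g\}$. Lemma A.1 gives $4g\,\omega(T)\ge c\,\omega(T)^6\tau^{-6}g$. Hence $\omega(T)\le C\tau^{6/5}$, which is at most $\tau/2$ if $\tau_0$ is small.

*Most tails are small.* Let $R_v=\gamma(A\cap\{|\langle x,v\rangle|>L\})$. Splitting at $|x|=5\sqrt d$ and using (2) with $a\ge e^{-d}$, we get $\int_A|x|^4d\gamma\le Cd^2a$. Consequently,

$$\mathbb E_vR_v\le\frac{3}{L^4d^2}\int_A|x|^4d\gamma\le\frac{Ca}{L^4}\le C\tau^5g .$$

By Markov's inequality, $R_v\le g$ outside a set of measure at most $\tau/2$, again if $\tau_0$ is small.

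*Growth.* Fix $v$ outside both exceptional sets and write $A'=A_{v,L}$. For $y\in v^\perp$, let $h(y)=\gamma\{s\in\mathbb R:y+sv\in A\}$. Then $\mathbb Eh=a$, $\mathbb E[h(1-h)]=\mathrm{Inf}_v(f)$ and $\mathbb E[h(1-1_{A'})]\le R_v$. It follows that

$$\gamma(A')-a=\mathbb E[(1-h)1_{A'}]-\mathbb E[h(1-1_{A'})]\ge\mathrm{Inf}_v(f)-2R_v\ge2g .$$

The claim follows because $1+2s\ge e^s$ for $s\in[0,1]$. $\square$

### A.2. Random Cubes Hit Small Sets

Lemma A.2 needs longer segments as the set grows. We obtain them from diagonals of the cube. For every $b$, there is an orthogonal $b\times b$ matrix whose entries have modulus at most $\sqrt{2/b}$, for example the discrete cosine transform. To *mix* $b$ frame vectors means to apply this matrix to them. Mixing preserves the law of a random frame. Moreover, each mixed vector $w$ satisfies

$$sw\in Q_t(\text{the original }b\text{ vectors})\qquad\text{whenever }|s|\le t\sqrt{b/2}. \tag{3}$$

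*Proof of Theorem 4.6.* Put $t=\tau^{-4}$ and $m_0=\tau^{32}n$. By inner regularity, we may assume that $A$ is compact. As long as $m_i\ge\tau$, define

$$m_{i+1}=m_i-\tau^7\sqrt{m_i/n},\qquad b_i=\lceil(n/m_i)^{1/4}\rceil .$$

Here $m_{i+1}>0$ because $m_in\ge1$. Let $i_*$ be the first index with $m_{i_*}<\tau$. Comparing with an integral,

$$i_*\le\sum_{i<i_*}b_i\le2\tau^{-7}n^{3/4}\sum_{i<i_*}\frac{m_i-m_{i+1}}{m_i^{3/4}}\le8\tau^{-7}n^{3/4}m_0^{1/4}=8\tau n\le k/2 .$$

Let $k_i=k-\sum_{i'<i}b_{i'}$. For $i\le i_*$, we have $k/2\le k_i<n-i$ and $n-i\ge n/2$. Let $q_i$ be the supremum, over compact $A\subseteq\mathbb R^{n-i}$ with $\gamma(A)\ge e^{-m_i}$, of the probability that the cube $Q_t$ of a random $k_i$-frame misses $A$. We bound $q_0$ by backward induction.

*Induction start.* For $i=i_*$, the complement of $A$ has measure at most $\tau$. The ball of radius $\sqrt{2n}$ has measure at least $1/2$. So there is a radius $\rho\le\sqrt{2n}$ with $\omega\{w:\rho w\notin A\}\le2\tau$.

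Mix all $k_i$ vectors. Since $\rho\sqrt{2/k_i}\le\sqrt{8n/k}\le t$, the cube contains $\rho w$ for each mixed vector $w$. By (F3),

$$q_{i_*}\le(2\tau)^{k/4}\le(16\tau)^{k/16}.$$

*Induction step.* Let $i<i_*$ and $L=\tau^{-3}\sqrt{b_i}$. Let $T$ be the exceptional set of Lemma A.2 for $A$, $m_i$ and $L$. Form $\lfloor k_i/b_i\rfloor$ disjoint blocks of $b_i$ frame vectors, and mix each block. This gives a random frame $W$ of $l\ge k_i/2\ge k/4$ vectors. By (F3) and a union bound, at least half of them lie in $T$ with probability at most $2^l\tau^{l/4}\le(16\tau)^{k/16}$. Writing $M$ for the event that the cube misses $A$, we obtain

$$\mathbb P[M]\le(16\tau)^{k/16}+\frac2l\sum_{w\in W}\mathbb P[M,\ w\notin T].$$

Condition on the value of a single vector $w\notin T$. The $k_{i+1}$ original vectors outside its block form a random frame of $w^\perp$. Suppose their cube contains a point $y\in A_{w,L}$. Then $y+sw\in A$ for some $|s|\le L$, and by (3) this point lies in the full cube. So $M$ implies that the smaller cube misses $A_{w,L}$. This set has measure at least $e^{-m_{i+1}}$, and therefore

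$$q_i\le(16\tau)^{k/16}+2q_{i+1}.$$

Altogether, $q_0\le2^{i_*+1}(16\tau)^{k/16}\le(2^{20}\tau)^{k/16}\le\tau^{k/32}$. $\square$

### A.3. The Lower Bound

Throughout this section, $n$ is large and $0<r\le n^{1/4}$. Put $\eta=e^{-\sqrt n}$ and $\tau_j=\tau_0^j$. Let $J$ be the largest index with $\tau_J\ge n^{-1/200}$. For $1\le j\le J$, define

$$k_j=\lceil4^{-j}n\rceil,\qquad m_j=\tau_j^{32}n,\qquad\sigma_j=\frac{4r}{\sqrt{m_j}},\qquad t_j=\tau_j^{-4}\sigma_j=\frac{4\tau_0^{-20j}\,r}{\sqrt n}.$$

Then $m_j\ge n^{0.84}$, $k_j\ge n^{0.99}$ and $\sigma_j<1$. We set $\alpha=\log4/(400\log(1/\tau_0))$, so that $\alpha<0.01$ and $4^J\ge n^{2\alpha}/4$.

**Definition A.3.** Let $Z\sim\gamma$. A point $x$ is *deep* if $\mathbb P[x+\sigma_jZ\notin S]\le e^{-m_j}$ for some $j\le J$. It is *blocked* if $x+Q_{t_j}(v_i:i\in I)\not\subseteq S$ for all $j\le J$ and all index sets $I$ of size $k_j$.

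Being deep does not depend on $U$. If $x$ is not deep, we can apply Theorem 4.6 to each set $(S^c-x)/\sigma_j$. This gives

$$\mathbb P_U[x\text{ is not blocked}]\le\sum_j\binom n{k_j}\tau_j^{k_j/32}\le\sum_j\big(e\,4^j\,2^{-5j}\big)^{k_j}\le Je^{-n^{0.99}}. \tag{4}$$

**Lemma A.4 (Few Deep Points).** If $p+\eta<1$, the set $D$ of deep points satisfies $\gamma(D)\le\Phi(\Phi^{-1}(p+\eta)-r)$.

*Proof.* The set $D$ is closed. By (F1), it suffices to show that its $r$-neighbourhood has measure at most $\eta$ outside $S$.

Fix $j$, omit it from the notation, and let $F(x)=\mathbb P[x+\sigma Z\notin S]$. A change of measure and Cauchy–Schwarz give

$$F(x+w)=\mathbb E\big[1_{S^c}(x+\sigma Z)\,e^{\langle Z,w\rangle/\sigma-|w|^2/2\sigma^2}\big]\le\sqrt{F(x)}\;e^{|w|^2/2\sigma^2}.$$

Let $E$ be the set of points $y\notin S$ with $|y|\le2\sqrt n$ that lie within distance $r$ of some $x$ with $F(x)\le e^{-m}$. Put $\rho=\sqrt{1-\sigma^2}$. For $y\in E$,

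$$|\rho y-y|\le2\sigma^2\sqrt n\le32\,r\,n^{-0.09}\le r .$$

Hence $|\rho y-x|\le2r$, and $F(\rho y)\le e^{-m/2+m/8}$. Let $Y\sim\gamma$ be independent of $Z$. Expanding $1_E$ in the Hermite basis,

$$\gamma(E)^2\le\sum_i\rho^i\|(1_E)_i\|^2=\mathbb P[Y\in E,\ \rho Y+\sigma Z\in E]\le e^{-3m/8}\gamma(E).$$

So $\gamma(E)\le e^{-3m/8}$. Summing over $j$ and adding $\gamma\{|y|>2\sqrt n\}\le e^{-n/2}$ gives at most $\eta$. $\square$

**Lemma A.5 (Few Blocked Points per Box).** There is an absolute constant $C_1$ such that, if $r\ge\theta$, the blocked points in any $U$-box $B\subseteq S$ have measure at most $(C_1r/\sqrt n)^n$.

*Proof.* Let $x\in B$ be blocked. Let $I_j$ be the set of indices $i$ for which $\langle x,v_i\rangle$ is further than $t_j$ from every finite endpoint of the $i$-th interval of $B$. Then $x+Q_{t_j}(v_i:i\in I_j)\subseteq B\subseteq S$. Hence $|I_j|<k_j$, and so $|I_j|\le4^{-j}n$.

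With $I_0=\{1,\dots,n\}$, these sets form a chain $I_0\supseteq I_1\supseteq\dots\supseteq I_J$. There are at most $2^{n+n/4+\cdots}\le2^{4n/3}$ such chains.

Fix one chain and put $h=r/\sqrt n\le1$. For $i\in I_{j-1}\setminus I_j$, the coordinate $\langle x,v_i\rangle$ lies in a fixed set of length at most $4t_j$, which has Gaussian measure at most $2t_j$. By independence, the points with this chain have measure at most

$$\prod_{j=1}^J\big(8\tau_0^{-20j}h\big)^{|I_{j-1}\setminus I_j|}\le8^n\,\tau_0^{-36n}\,h^{n-|I_J|},$$

where we used $20\sum_jj\,4^{1-j}<36$. Finally, $h\ge\theta/\sqrt n\ge\exp(-4^J)$ and $|I_J|\le4^{-J}n$ imply $h^{-|I_J|}\le e^n$. $\square$

*Proof of Theorem 4.1.* Let $r$ range over the powers of two in $[\theta,n^{1/4}]$. There are at most $n$ of them. By (4), Fubini's theorem and Markov's inequality, the following holds with probability at least $1-\eta/2$: for each such $r$, the points that are neither deep nor blocked have measure at most $\eta$. On this event, Lemmas A.4 and A.5 give, for all $N$,

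$$\ell_N\le\Phi(\Phi^{-1}(p+\eta)-r)+\eta+N(C_1r/\sqrt n)^n .$$

By (2), $\Phi^{-1}(p+\eta)\le z+C\eta/\theta$. Put $r_N=\sqrt n\,N^{-1/n}/(eC_1)$. For $r\le r_N$, we obtain

$$\ell_N\le\Phi(z-r)+C\eta/\theta+\eta+e^{-n}\le\Phi(z-r)+\theta/2. \tag{5}$$

We deduce that $\ell_N\le\Phi(z-r_N/2)+\theta$, in three cases.

- If $r_N<2\theta$, this follows from $\ell_N\le\Phi(z)$.
- If $2\theta\le r_N\le n^{1/4}$, apply (5) with $r\in[r_N/2,r_N]$.
- If $r_N>n^{1/4}$, apply (5) with $r\ge n^{1/4}/2$. Since $z\le\sqrt{2n^\alpha}$, this gives $\ell_N\le\theta$.

The same argument for $S^c$ bounds $u_N$. $\square$

### A.4. Tightness and Consequences

*Proof of Proposition 4.2.* We work in the coordinates given by $U$. PV splits $\mathbb R$ at $0$, splits $[a,\infty)$ at $\max(2a,1)$, treats negative half-lines symmetrically, and bisects bounded intervals.

An interval produced by $s$ splits has Gaussian measure at most $2^{1-s}$. This is clear for $s\le1$. Up to sign, the other intervals are of three kinds:

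- $[2^{s-2},\infty)$, for which the bound is immediate;
- subintervals of $[0,1]$ of length $2^{2-s}$, where we use $\varphi\le1/2$;
- subintervals of $[2^i,2^{i+1}]$ of length $2^{2i+3-s}$, where we use $4^i\varphi(2^i)\le1/4$.

A node at depth $s$ of the splitting tree therefore has probability at most $2^{n-s}$. So at most $2^{n+1}/\lambda$ nodes have probability at least $\lambda$.

Let $h\le1$ be the smallest power of two with $h\ge1000N^{-1/n}$. LongestEdge does not split an edge of length $h$ while a longer one remains. Hence every cube of the grid $h\mathbb Z^n$ is a node of the unpruned tree. A grid cube that meets the ball of radius $2\sqrt n$ lies in the ball of radius $3\sqrt n$, so its probability is at least $\lambda=(h/250)^n$.

SelectProb always takes the most probable open branch, and $N\ge2^{n+1}/\lambda$. After $N$ iterations, each such cube has therefore been processed or lies in a pruned branch. CROWN is exact for affine maps. So every point of norm at most $2\sqrt n$ that is further than $h\sqrt n$ from the boundary of $S$ lies in a pruned branch. The claim follows from (2) and $h\le2000N^{-1/n}$. $\square$

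*Proof of Corollary 4.3.* Let $r=c\sqrt n\,N^{-1/n}$, with $c$ from Theorem 4.1, and note that $|z|\le2.33$.

For the first claim, $u_N-\ell_N\le\varepsilon$ implies $\Phi(z+r)-\Phi(z-r)\le3\varepsilon/2\le3/4$. This forces $r\le4$, and then $r\le C\varepsilon$. The upper bound is immediate from Proposition 4.2.

For the second claim, let $p_0$ and $p_1$ be the acceptance rates of the disadvantaged and the advantaged group. Apply Theorem 4.1 to the acceptance set of the disadvantaged group. If $r\ge10$, the bounds of PV are consistent with every $p_0\in[0.001,0.999]$, with the other probabilities at their true values. The critical value $0.8\,p_1$ is interior to this interval, so PV cannot decide. $\square$

### A.5. Other Input Distributions

*Proof of Theorem 4.4.* Rescale so that $\mathbb Ex_1^2=1$, and let $M$ bound the density of $\mu$. The law $\nu$ of $y=Ux$ is rotation-invariant.

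By (F5), the variable $(|y|^2-n)/\sqrt n$ converges in total variation to a non-degenerate normal law, both under $\nu$ and under $\gamma$. The two limits are mutually absolutely continuous. Given $|y|$, both measures are uniform on a sphere. Hence $\gamma(E_n)\to0$ implies $\nu(E_n)\to0$ for any sets $E_n$, also along subsequences. In particular, $\gamma(S_n)$ is bounded away from $1$ for large $n$.

Use the notation of Section A.3 with $r=\log n$. Lemma A.4 gives $\gamma(D)\to0$, and so $\nu(D)\to0$.

The event $|x|\le2\sqrt n$ has probability $1-o(1)$. On this event, $\mu^{\otimes n}$ has density at most $K^n$ with respect to $\gamma$, where $K=M\sqrt{2\pi}e^2$. Put $k=\lceil\delta n\rceil$, and fix a constant $j$ with $16\tau_j\le\delta$ and $\tau_j^{\delta/32}\le1/(4K)$. For large $n$, we have $j\le J$.

Consider the event that $y\notin D$ and $y+Q_{t_j}(v_i:i\in I)\subseteq S_n$ for some $I$ of size $k$. If $x$ were Gaussian, $y$ would be independent of $U$, and Theorem 4.6 would bound the probability of this event by $2^n\tau_j^{k/32}$. Its actual probability is therefore at most

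$$o(1)+K^n2^n\tau_j^{k/32}=o(1).$$

Now suppose that this event fails and $y\notin D$. If $x$ lies in an admissible hyperrectangle, then at least $(1-\delta)n$ of its coordinates are within $t_j$ of an endpoint, as in Lemma A.5. One hyperrectangle covers a measure of at most

$$2^n(4Mt_j)^{(1-\delta)n}=n^{-(1-\delta)n/2+o(n)}$$

of such points. Multiplying by $n^{(1/2-\delta)n}$ gives $o(1)$. The remaining points have expected measure $o(1)$, so Markov's inequality completes the proof. $\square$

### A.6. Arbitrary Precision

*Proof of Theorem 4.5.* Let $f=1_S$ and $s\in(0,1]$. Let $T_i$ be the Ornstein–Uhlenbeck operator with correlation $1/(1+s)$ acting on the coordinate $\langle x,v_i\rangle$. Put $\Pi=\prod_i(\mathrm{Id}-T_i)$. These operators commute and preserve Hermite degree. They satisfy $0\preceq\Pi\preceq\mathrm{Id}$ and $\Pi\succeq\mathrm{Id}-\sum_iT_i$. We show that $\langle f,\Pi f\rangle$ is large, while each box contributes little.

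*Averaging over rotations.* The Bargmann transform sends the orthonormal Hermite polynomial of index $\beta$ to $\zeta^\beta/\sqrt{\beta!}$. It commutes with rotations, and it is an isometry when $\zeta\in\mathbb C^n$ has density $\pi^{-n}e^{-|\zeta|^2}$. Let $F$ be the image of $f_j$, a homogeneous polynomial of degree $j$. Evaluating on monomials shows that

$$\langle f_j,T_if_j\rangle=(1+s)\,\mathbb E\big[|F(\zeta)|^2e^{-s|\zeta\cdot v_i|^2}\big].$$

The real or the imaginary part of $\zeta$ has norm at least $|\zeta|/\sqrt2$. So (2) gives $\mathbb E_Ue^{-s|\zeta\cdot v_i|^2}\le C\sqrt{n/s}\,/|\zeta|$. Under the normalised weight $|F|^2$, the variable $|\zeta|^2$ has a Gamma distribution with shape $n+j$. Thus $|\zeta|^{-2}$ has mean $1/(n+j-1)\le1/j$, and

$$\mathbb E_U\langle f_j,T_if_j\rangle\le C\sqrt{n/(sj)}\;\|f_j\|^2 .$$

Let $f_>=\sum_{j>k}f_j$, where $k=\lceil C'n^3/(s\delta^2)\rceil$ and $C'$ is a large constant. By Markov's inequality, $\sum_i\langle f_>,T_if_>\rangle\le\|f_>\|^2/2$ with probability at least $1-\delta$. On this event, (F4) gives an absolute constant $c_1>0$ with

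$$\langle f,\Pi f\rangle\ge\tfrac12\|f_>\|^2\ge c_1\,\delta\,p(1-p)\,n^{-3/2}\sqrt s .$$

Choose $s$ so that the right-hand side equals $4\varepsilon$. If this requires $s>1$, then the claimed bound is below $1$ for $c\le c_1/4$. It then holds because $\varepsilon<p$ forces $N\ge1$.

*Counting boxes.* Let $g=1_G$. Since $\|f-g\|\le\sqrt\varepsilon$, the triangle inequality gives $\|\Pi^{1/2}g\|\ge\sqrt\varepsilon$.

An interval $I$ has at most two endpoints, so the equality case of (F2) gives $\|(\mathrm{Id}-T_i)1_I\|_1\le C\sqrt s$. By the product structure, $\|\Pi1_B\|_1\le(C\sqrt s)^n$ for every $U$-box $B$. As $g$ is almost everywhere the sum of $N$ such indicators,

$$\varepsilon\le\langle g,\Pi g\rangle\le\|\Pi g\|_1\le N(C\sqrt s)^n .$$

Substituting the value of $s$ proves the lower bound.

*Half-spaces.* After reflecting coordinates, a half-space is increasing in each $\langle x,v_i\rangle$. Divide each axis into $M=\lceil n/\varepsilon\rceil$ intervals of equal probability. The $M^n$ cells form at most $nM^{n-1}$ diagonal chains, and each chain has at most one cell that meets both $S$ and its complement. The cells inside $S$ therefore miss a measure of at most $n/M\le\varepsilon$. Within each of the $M^{n-1}$ columns along $v_n$, these cells merge into a single box. $\square$
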